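\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\db}{\bar\partial}
\newcommand{\zb}{\bar z}
\newcommand{\tb}{\bar t}
\newcommand{\Gb}{\bar G}
\newcommand{\ep}{\epsilon}
\newcommand{\lm}{\lambda}
\title{Exceptional Points of Unitarily Invariant\\ Hermitian Pencils\\ from the Quaternion Green's Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section*{Abstract}

A generic pencil $H+tH'$ of hermitian $N\times N$ matrices has $N(N-1)$ exceptional points $(t,z)$, at which two eigenvalues meet at energy $z$. We find their large $N$ distribution when $H$ and $H'$ are independent, $H'$ is unitarily invariant, both spectra are bounded and convergent, and the largest atoms of the two limiting spectral measures have total mass below one. Away from $t=0$ and $t=\infty$ the limit has the density $-\CC(t,z)/(2\pi^2(\Im t)^2)$. Here $\CC$ is the product of the off--diagonal elements of the quaternion Green's function, known as the eigenvector correlator. The reason is that the quaternion addition law forces the free log--determinant of the pencil to solve a complex Monge--Amp\`ere equation with source $-\CC$. Where the density is positive, the law holds in all small balls expected to contain many more than $(\log N)^2$ points. For $H'$ from GUE the limiting distribution of the couplings $t$ is rotation invariant, and its radial profile is given by the free Fisher information.\\
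\noindent
Keywords: Non--hermitian random matrix models; exceptional points; free probability.

\section{Introduction}

The levels of a Hamiltonian $H+tH'$ repel for real $t$ and collide for complex $t$. The collision points, called exceptional points~\cite{Kato}, limit the convergence of perturbation theory and determine the monodromy of the spectrum. Their distribution is used as a signature of quantum chaos and of phase transitions~\cite{HS,SDC,LP}.

Zirnbauer, Verbaarschot and Weidenm\"uller~\cite{ZVW} asked in 1983 how these points are distributed for a random perturbation. Shapiro and Zarembo~\cite{SZ} studied a fixed $H$ with a Gaussian $H'$. They obtained exact formulas for $N=2$, weak coupling asymptotics, and a heuristic approximation for general $N$. For two complex Gaussian matrices the mean distribution of $t$ is uniform on the Riemann sphere~\cite{GSZ}. Shapiro~\cite{Sh} recently proved convergence to the same law for two GUE matrices, using the logarithmic energy and the determinantal structure of the elliptic ensemble. We know of no limit theorem for general spectra, even when $H'$ is Gaussian.

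Jarosz and Nowak~\cite{JN} treated a different problem, the spectrum of $H+iH'$ for free $H$ and $H'$. Their quaternion algorithm has two outputs. The diagonal element of the Green's function gives the density of eigenvalues through the Gauss law. The product $\CC$ of the off--diagonal elements was identified in~\cite{JNNPZ} with the correlator of left and right eigenvectors of~\cite{CM}. Rigorous work has concentrated on the first output. The Brown measure of $H+iH'$ is known for semicircular~\cite{HH} and, under some conditions, free Poisson~\cite{LNSZ} $H'$, and eigenvalues of polynomials in GUE matrices converge to the Brown measure~\cite{CKMYZ}. Such results do not locate exceptional points, because they do not control small gaps between eigenvalues.

We show that the second output solves the problem of exceptional points for unitarily invariant pencils with bounded spectra and without large atoms. In terms of the free log--determinant $u(t,z)$ the two laws read
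\[
\text{eigenvalues:}\quad \frac{2}{\pi}u_{z\zb},\qquad
\text{exceptional points:}\quad \frac{8}{\pi^2}\big(u_{z\zb}u_{t\tb}-|u_{z\tb}|^2\big)=\frac{-\CC}{2\pi^2(\Im t)^2}.
\]
The spectra of $H$ and $H'$ enter the last expression only through $\CC$. The remaining factor is the hyperbolic area of the coupling plane.

Section~2 fixes the notation and states the theorems. Section~3 derives the algorithm of~\cite{JN} for a complex coupling. Section~4 obtains the Monge--Amp\`ere equation, and section~5 counts the exceptional points of the random matrices. Section~6 treats a Gaussian perturbation and three examples, and section~7 is a summary. Three appendices contain the longer proofs.

\section{Exceptional points and quaternion Green's functions}

\subsection{Notation}

Put $P(t,z)=\det(z-H-tH')$. An \emph{exceptional point} is a solution of $P=\partial_zP=0$, counted with its intersection multiplicity. Unless the discriminant of $P$ in $z$ vanishes identically, there are at most $N(N-1)$ of them. A sum over them is written $\sum_{\rm EP}$.

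A pair $(\mu,\mu')$ of probability measures on $[-1/\kappa,1/\kappa]$ is \emph{$\kappa$--admissible} if
\begin{equation}\label{adm}
\mu(J)+\mu'(J')\le 1-\kappa\qquad\text{for all intervals $J,J'$ of length $\kappa$.}
\end{equation}
A compactly supported pair is admissible for some $\kappa>0$ exactly when the largest atoms of $\mu$ and $\mu'$ have total mass below one. Then neither measure is a point mass, and one of them has at least three points in its support. Some such condition is needed: if eigenspaces of $H$ and $H'$ have dimensions adding up to $N+2$ or more, every $t$ is exceptional.

Let $h,h'$ be free self--adjoint operators with laws $\mu,\mu'$ in a von Neumann algebra with trace $\tau$. With $Y=z-h-th'$ define
\[
u_\ep(t,z)=\tfrac12\tau\log(Y^\dagger Y+\ep^2),\qquad u=\lim_{\ep\downarrow0}u_\ep .
\]
Thus $u(t,\cdot)$ is the logarithmic potential of the Brown measure $\rho_t$ of $h+th'$~\cite{Br}. We write
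\[
[w,\eta]=\begin{pmatrix}w&i\eta\\ i\eta&\bar w\end{pmatrix}\quad(w\in\C,\ \eta\in\R),\qquad
X^{\D}=\begin{pmatrix}X&0\\0&X^\dagger\end{pmatrix}.
\]
The quaternion Green's function is $\GG_X(Q)=\tau\big((Q-X^\D)^{-1}\big)$, with $\tau$ applied to each entry. For $X=h+th'$ and $Q=[z,\ep]$ we denote the resolvent by $\RR$. Its trace is
\[
\GG=[G,-B],\qquad G=2\partial_zu_\ep,\qquad B=\partial_\ep u_\ep>0 .
\]
We also put $\Pi=2\partial_tu_\ep$. The correlator is
\[
\CC(t,z)=\lim_{\ep\downarrow0}\GG_{12}\GG_{21}=-\lim_{\ep\downarrow0}B^2 .
\]
Section~3 shows that this limit exists for non--real $t$ and computes it. Its interpretation in terms of eigenvectors is not used in this paper.

If $Y_i,Y_j$ denote derivatives in $t$ or $z$, differentiation gives
\begin{equation}\label{hess}
\partial_i\db_ju_\ep=\tfrac12\ep^2\,\tau\big((YY^\dagger+\ep^2)^{-1}Y_i(Y^\dagger Y+\ep^2)^{-1}Y_j^\dagger\big).
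\end{equation}
This is a Gram matrix, so $u_\ep$ and $u$ are plurisubharmonic. Let $dd^c=\frac i\pi\partial\db$. For a continuous plurisubharmonic $v$, the Monge--Amp\`ere measure is defined by $\int\varphi\,(dd^cv)^2=\int v\,dd^cv\wedge dd^c\varphi$. It is continuous under locally uniform convergence of $v$~\cite{BT}. For smooth $v$ its density is $\frac8{\pi^2}(v_{z\zb}v_{t\tb}-|v_{z\tb}|^2)$.

\subsection{Results}

Let $\C^*=\C\setminus\{0\}$. To an admissible pair we associate the absolutely continuous measure
\begin{equation}\label{nu}
d\nu=\frac{-\CC(t,z)}{2\pi^2(\Im t)^2}\,d^2t\,d^2z\qquad\text{on }\C^*\times\C .
\end{equation}

\begin{theorem}\label{thm:main}
Let $H_N,H'_N$ be independent random hermitian matrices, with $H_N'$ unitarily invariant. Suppose that almost surely their norms stay bounded and their empirical spectral measures converge to a deterministic admissible pair $(\mu,\mu')$.

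(a) Almost surely, the exceptional points are finite in number for large $N$, and
\[
\frac1{N^2}\sum_{\rm EP}\varphi(t,z)\longrightarrow\int\varphi\,d\nu\qquad\text{for all }\varphi\in C_c(\C^*\times\C).
\]

(b) Let $\Im t_0\ne0$ and $\CC(t_0,z_0)<0$. Let $r_N\to0$ with $Nr_N^2/\log N\to\infty$. Almost surely the ball $\Ball\subset\C^2$ with center $(t_0,z_0)$ and radius $r_N$ contains $(1+o(1))N^2\nu(\Ball)$ exceptional points.
\end{theorem}

The matrix $H_N$ may be deterministic. Since $N^2$ points in $\C^2$ have spacing $N^{-1/2}$, the scale in (b) is optimal up to a factor $\sqrt{\log N}$. Theorem~\ref{thm:main} follows from two statements, one about free operators and one about finite matrices.

\begin{theorem}\label{thm:MA}
For an admissible pair, $u$ is locally Lipschitz on $\C^*\times\C$ and $(dd^cu)^2=\nu$ there. The total mass of $\nu$ is
\[
1-\sum_\lm\mu(\{\lm\})^2-\sum_\lm\mu'(\{\lm\})^2 .
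\]
\end{theorem}

In particular, for measures without atoms $\nu$ accounts for all but $o(N^2)$ of the exceptional points.

\begin{theorem}\label{thm:local}
Fix $\kappa,D>0$ and a compact $K\subset\C^*\times\C$. There are $C,N_0$ with the following property. Let $N\ge N_0$, and let $H,H'$ have deterministic spectra and independent Haar distributed eigenbases. Suppose the empirical spectral measures are $\kappa$--admissible, let $u_N,\nu_N$ be formed from them, and let $\sigma_N=\Delta u_N$ be the Laplacian in $\R^4$. With probability at least $1-N^{-D}$, the exceptional points are finite in number and
\begin{equation}\label{local}
\Big|\sum_{\rm EP}\varphi-N^2\!\int\varphi\,d\nu_N\Big|\le C\log N\,\|\nabla^2\varphi\|_\infty\big(N\sigma_N(\Ball_{3r})+r^2\log N\big)
\end{equation}
for all concentric balls $\Ball_r\subset\Ball_{3r}\subset K$ with $r\ge1/N$ and all $\varphi\in C_c^\infty(\Ball_r)$.
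\end{theorem}

\section{Free Random Variables and the Non--Holomorphic Solution}

In this section and the next, $(\mu,\mu')$ is $\kappa$--admissible and $t\neq0$. We proceed in three steps.
\begin{enumerate}
\item We write the quaternion addition law as a system of scalar equations.
\item We bound its solution uniformly in $\ep$.
\item We identify the limit $\ep\to0$.
\end{enumerate}

\subsection{The Addition Law at a Finite Regulator}

For $\omega$ in the upper half--plane $\C^+$ put
\[
g=G_\mu(\omega)=\int\frac{d\mu(\lm)}{\omega-\lm},\quad
I=\int\frac{d\mu(\lm)}{|\omega-\lm|^2},\quad
k=\frac1I\int\frac{\lm\,d\mu(\lm)}{|\omega-\lm|^2},\quad m=\frac{|g|^2}I .
\]
Then $|k|\le1/\kappa$, $0<m<1$ and $g=I(\bar\omega-k)$, so
\begin{equation}\label{blue}
\omega=k+m/g .
\end{equation}
If a quaternion $\Omega$ has eigenvalues $\omega,\bar\omega$, then $\GG_h(\Omega)=I(\Omega^\dagger-k)$. Hence $\GG_h(\Omega)$ has eigenvalues $g,\bar g$, and $\Omega=k+m\,\GG_h(\Omega)^{-1}$. Primed letters denote the same functions for $\mu'$ at a point $\omega'$. With $T=[t,0]$ we have $\GG_{th'}(\Omega)=\GG_{h'}(T^{-1}\Omega)T^{-1}$.

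Multiplied on the right by the Pauli matrix $\sigma_1$, the operators $h^\D$ and $(th')^\D$ become self--adjoint and free over $M_2(\C)$, and $Q$ gets the imaginary part $\ep1_2$. The subordination theorem (\cite[Theorem 2.2]{BMS}, \cite[Theorem 3.8]{V00}; see~\cite{BSS} for this use) then says the following. There is exactly one pair of matrices with $\Im(\Omega_j\sigma_1)>0$ and
\begin{equation}\label{sub}
\GG_h(\Omega_1)=\GG_{th'}(\Omega_2)=(\Omega_1+\Omega_2-Q)^{-1}.
\end{equation}
The common value is $\GG$. The conditional expectations of $\RR$ onto the matrices over the algebras of $h$ and of $h'$ are $(\Omega_1-h^\D)^{-1}$ and $(\Omega_2-(th')^\D)^{-1}$. The pair is the limit of the fixed point iteration of (\ref{sub}) from any starting point.

It follows that $\Omega_1,\Omega_2$ are smooth in $(t,z)$. They have the form $[w,\eta]$ with $\eta>0$, since the iteration preserves this form. Let $\omega,\omega'\in\C^+$ be eigenvalues of $\Omega_1$ and $T^{-1}\Omega_2$. Then
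\begin{equation}\label{Om}
\Omega_1=k+m\,\GG^{-1},\qquad \Omega_2=k'T+m'\GG^{-1}.
\end{equation}
With $q=|G|^2+B^2$ and $l=\ep/B$, we obtain
\begin{gather}
g+\bar g=G+\Gb,\quad |g|^2=q,\qquad g'+\bar g'=tG+\tb\Gb,\quad|g'|^2=|t|^2q,\label{S1}\\
z=k+tk'+l\Gb,\qquad m+m'=1+lq .\label{S2}
\end{gather}
Conversely, any solution $(\omega,\omega',G,B)$ of (\ref{S1}), (\ref{S2}) with $B>0$ solves (\ref{sub}) through (\ref{Om}). So for $\ep>0$ it is unique. Finally, $t\Pi=-\tau(th'\RR_{11})=1-(\Omega_2\GG)_{11}$, that is,
\begin{equation}\label{Pi}
t\Pi=1-m'-tk'G .
\end{equation}

\subsection{Uniform Bounds}

Let $J$ be the interval of length $\kappa$ centered at $\Re\omega$. The Cauchy--Schwarz inequality gives $|g|\le\sqrt{\mu(J)I}+2/\kappa$. Dividing by $\sqrt I\ge|g|$ we get $\sqrt m\le\sqrt{\mu(J)}+2/(\kappa|g|)$, and so $m\le\mu(J)+4/(\kappa|g|)$. The same holds for $m'$. Since $m+m'>1$, condition (\ref{adm}) implies
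\begin{equation}\label{bound}
\sqrt{|G|^2+B^2}\le4\kappa^{-2}(1+1/|t|).
\end{equation}
By (\ref{Pi}) and (\ref{bound}), on each set $|t|\ge1/L$,
\begin{equation}\label{lip}
|\nabla u_\ep|\le C,\qquad 0\le u_\ep-u\le C\ep,\qquad C=C(\kappa,L).
\end{equation}
So $u$ is Lipschitz there. By polynomial approximation $u_\ep$ depends continuously on the pair $(\mu,\mu')$. Hence weak convergence of $\kappa$--admissible pairs implies locally uniform convergence of $u$.

\begin{lemma}\label{lem:comp}
Consider a sequence of triples $(t,z,\ep)$ with $t$ in a compact subset of $\C^*$, along which $\Im g$ and $\Im g'$ stay away from zero. Then $\omega,\omega'$ converge in $\C^+$ along a subsequence.
\end{lemma}

\begin{proof}
Both are bounded by (\ref{blue}). Along a subsequence one of $m,m'$, say $m'$, exceeds $1/2$. By (\ref{blue}) and (\ref{bound}), $\omega'$ stays in a compact subset of $\C^+$. There $m'\le1-c$ with $c>0$. Thus $m\ge c$, and $\Im\omega$ is bounded below as well.
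\end{proof}

\subsection{The Non--Holomorphic Solution}

Put $F_\mu=1/G_\mu$. Since $\Im F_\mu(\omega)=\Im\omega/m$, the function $F_\mu(\omega)-\omega$ maps $\C^+$ to itself. It is a M\"obius map only if $\mu$ is supported on two points. Otherwise it strictly contracts the hyperbolic metric. For an admissible pair, at least one of the two maps is therefore a strict contraction.

\begin{proposition}\label{prop:JN}
Let $\Im t\neq0$. At $\ep=0$ the system (\ref{S1}), (\ref{S2}) has at most one solution with $B>0$. If it exists, it is non--degenerate and it is the limit of the solutions for $\ep>0$. Otherwise $B\to0$ as $\ep\to0$.
\end{proposition}

\begin{proof}
By (\ref{S1}), $|\Im g|\ge B$ and $|\Im g'|\ge|t|B$. If $B\not\to0$, Lemma~\ref{lem:comp} therefore produces a solution at $\ep=0$ with $B>0$.

Now take any such solution. Near it, three of the equations (\ref{S1}) express $G$ and $B$ as smooth functions of $(\omega,\omega',t)$. The other four real equations prescribe $k$, $k'$, $m+m'$ and $\log|g'/g|$. We show that a variation of $(\omega,\omega')$ which preserves them to first order is zero.

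Let $e=1-m\,\partial_\omega F_\mu$. The Schwarz--Pick inequality $|\partial_\omega F_\mu-1|\le1/m-1$ reads $|e-m'|\le m'$. If it is strict, $e\ne0$. For a two--point measure $\partial_\omega F_\mu-1=c/(\omega-\lm_0)^2$ with $c>0$ and $\lm_0$ real. This is never positive, so again $e\neq0$. Hence $\Re(1/e)\ge1/(2m')$.

With $dk=0$, equation (\ref{blue}) gives $e\,d\omega=F_\mu\,dm$. Therefore
\[
d\log|g|=-\gamma\,dm,\qquad\gamma=\frac1m\Big(\Re\frac1e-1\Big)\ge\frac{m-m'}{2mm'} .
\]
Likewise $d\log|g'|=-\gamma'dm'$ with $\gamma'\ge(m'-m)/(2mm')$. One of these inequalities is strict, so $\gamma+\gamma'>0$. As $dm'=-dm$, we have $0=d\log|g'/g|=(\gamma+\gamma')dm$. Thus $dm=0$ and $d\omega=d\omega'=0$.

By the implicit function theorem the solution continues to small $\ep>0$. There it must be the unique solution found above. This proves both convergence and uniqueness.
\end{proof}

We have obtained the following rule for $\CC$, which for $t=i$ is the algorithm of~\cite{JN}.
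\begin{enumerate}
\item Write $z=x+ty$ with real $x,y$.
\item Look for $m\in(0,1)$ and $g,g'$ in the lower half--plane with
\begin{equation}\label{alg}
G_\mu\Big(x+\frac mg\Big)=g,\qquad G_{\mu'}\Big(y+\frac{1-m}{g'}\Big)=g',\qquad|g'|=|t||g| .
\end{equation}
\item At most one solution makes the right side of
\begin{equation}\label{Cform}
-\CC=|g|^2-\frac{|t\,\Re g-\Re g'|^2}{(\Im t)^2}
\end{equation}
positive, and it gives $\CC$. If there is none, $\CC=0$.
\end{enumerate}

\section{The Monge--Amp\`ere Equation}

\subsection{An Identity for a Hermitian Operator}

Differentiate (\ref{blue}) and take the exterior product with $dg$. Since $g$ is holomorphic in $\omega$,
\[
(g\,dk+dm)\wedge dg=0 .
\]
Let $s=g+\bar g$ and $q=|g|^2$. Then $g^2=sg-q$ and $(g-\bar g)dg=g\,ds-dq$. The identity becomes
\[
g\,\big[dk\wedge(s\,ds-dq)+dm\wedge ds\big]-q\,\big[dk\wedge ds+dm\wedge dq/q\big]=0 .
\]
Both brackets are real and $g$ is not, so both vanish. Pull them back to the variables $(t,z)$ at fixed $\ep>0$, where $s=G+\Gb$. Subtracting $\Gb$ times the second bracket from the first gives
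\begin{equation}\label{form}
(G\,dk+dm)\wedge(ds-\Gb\,dq/q)=B^2\,dk\wedge dq/q .
\end{equation}
The same identity holds for $k',m'$, with $G,B^2,s,q$ replaced by $tG$, $|t|^2B^2$, $tG+\tb\Gb$, $|t|^2q$.

\subsection{An Exact Equation at a Finite Regulator}

\begin{proposition}
Let $W=G-\Gb$, and let $M_\ep$ be the determinant of the matrix (\ref{hess}). Then
\begin{equation}\label{exact}
16(\Im t)^2M_\ep=B^2-\ep\,(BW_{\zb}-WB_{\zb})+\ep\,\frac{(t-\tb)\tb}{t}\,(B_{\zb}W_{\tb}-B_{\tb}W_{\zb}).
\end{equation}
\end{proposition}

\begin{proof}
Put
\[
\varpi=G\db k+\db m,\qquad\varpi'=tG\db k'+\db m',\qquad\theta=\db G+\db\Gb-\Gb\,\db q/q .
\]
The $(0,2)$ parts of (\ref{form}) and of its primed version are
\begin{align*}
\varpi\wedge\theta&=B^2\,\db k\wedge\db q/q,\\
\varpi'\wedge\big(\tb\theta+(t-\tb)\db G\big)&=|t|^2B^2\,\db k'\wedge(\db q/q+d\tb/\tb).
\end{align*}
Add $\tb$ times the first to the second:
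\begin{equation}\label{sum}
(t-\tb)\,\varpi'\wedge\db G+\tb\,\mathcal E=tB^2\,\db k'\wedge d\tb,
\end{equation}
where $\mathcal E=(\varpi+\varpi')\wedge\theta-B^2(\db k+t\db k')\wedge\db q/q$. We evaluate the three terms.

By (\ref{Pi}), $\varpi'=-t\db\Pi-tk'\db G$. Hence $\varpi'\wedge\db G=t\,\db G\wedge\db\Pi=4tM_\ep\,d\zb\wedge d\tb$.

By (\ref{S2}) and $l=\ep/B$,
\[
\db k+t\db k'=-l(\db\Gb-\Gb\,\db B/B),\qquad\varpi+\varpi'=l(\Gb\db G+B\db B).
\]
Using $\db q=G\db\Gb+\Gb\db G+2B\db B$ we find
\[
\mathcal E/l=(\Gb\db G+B\db B)\wedge(\db G+\db\Gb)+(q\db\Gb-\Gb\db q)\wedge\db q/q=B\,\db B\wedge\db W .
\]
So $\mathcal E=\ep\,\db B\wedge\db W$.

Finally, (\ref{S2}) gives $z-\zb=(t-\tb)k'-\ep W/B$, whence
\[
(t-\tb)B^2k'_{\zb}=-B^2+\ep(BW_{\zb}-WB_{\zb}).
\]
Insert these three results in (\ref{sum}) and multiply by $-(t-\tb)/t$.
\end{proof}

\subsection{Removing the Regulator}

We first show that $\ep\nabla G\to0$ in $L^1_{\rm loc}(\C^*\times\C)$. Second derivatives of $G$ are traces of three resolvents with bounded insertions. Since $\|\RR\|\le1/\ep$ and $\Tr\tau(\RR\RR^\dagger)=2B/\ep$, the bound (\ref{bound}) gives $|\nabla^2G|\le C\ep^{-2}$ locally. For a unit vector $e$ and $\delta>0$, therefore,
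\[
\big|\ep\,\partial_eG-\delta^{-1}\big(G(\cdot+\delta\ep e)-G\big)\big|\le C\delta .
\]
Gradients of locally uniformly convergent subharmonic functions converge in $L^1_{\rm loc}$. So $G$ converges in $L^1_{\rm loc}$, and the difference quotient tends to zero there. Letting $\delta\to0$ proves the claim.

The two brackets in (\ref{exact}) equal $2BW_{\zb}-(BW)_{\zb}$ and $(BW_{\tb})_{\zb}-(BW_{\zb})_{\tb}$, and $B,W$ are locally bounded. Both terms proportional to $\ep$ thus tend to zero as distributions. Also $B^2\to-\CC$ boundedly, and $(dd^cu_\ep)^2\to(dd^cu)^2$ by (\ref{lip}). This proves $(dd^cu)^2=\nu$ on $\{\Im t\ne0\}$.

Appendix~A shows that $(dd^cu)^2$ gives no mass to real $t\neq0$, and computes the total mass. This completes Theorem~\ref{thm:MA}.

\section{Counting Exceptional Points}

We now work in the setting of Theorem~\ref{thm:local} and write $u=u_N$. Constants $C$ may change from line to line, and $N$ is large. For fixed $t$ let $p(z)=P(t,z)$, with roots $\lm_1,\dots,\lm_N$, and put
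\[
R_i=\frac{e^{Nu(t,\lm_i)}}{|p'(\lm_i)|}.
\]
All the probability we need is in the next statement, proved in appendices B and C.

\begin{proposition}\label{prop:prob}
For non--real $t$ with $1/L\le|t|\le L$, and $N\ge N_0(\kappa,L)$, the roots are almost surely simple, and
\begin{gather}
\E|P(t,z)|^2\le N^Ce^{2Nu(t,z)}\qquad(z\in\C),\label{upper}\\
\E\sum_{i\ne j}R_i^2R_j^2|\lm_i-\lm_j|^{3/2}\le N^C,\label{pair}
\end{gather}
with $C=C(\kappa,L)$.
\end{proposition}

\subsection{The Size of the Characteristic Polynomial}

Choose a product $\mathcal D\supset K$ of a closed annulus in $t$ and a closed disc in $z$. The disc should contain the unit neighborhoods of all roots for $t$ in the annulus. Integrate (\ref{upper}) over a neighborhood of $\mathcal D$, integrate (\ref{pair}) over the annulus, and use Markov's inequality. With probability at least $1-N^{-D}$,
\begin{equation}\label{event}
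\int|P|^2e^{-2Nu}\,d^2t\,d^2z\le N^C,\qquad\int\sum_{i\ne j}R_i^2R_j^2|\lm_i-\lm_j|^{3/2}\,d^2t\le N^C,
\end{equation}
and the discriminant is not identically zero. The rest of the proof is deterministic.

By (\ref{lip}), $Nu$ changes by $O(1)$ over distances $O(1/N)$. Cauchy's estimates on this scale show that $P$ and its derivatives of order at most two are bounded on $\mathcal D$ by $\Theta e^{Nu}$, with $\Theta=N^C$.

Fix $t$ with simple roots. Then $R_j\ge1/\Theta$, so $\varrho_j=1/(N\Theta R_j)\le1/N$. On the disc $D_j=\{|z-\lm_j|\le\varrho_j\}$, Taylor's formula gives $|p(z)|\ge\frac12|p'(\lm_j)||z-\lm_j|$. Thus $D_j$ contains no other root, and
\[
e^{Nu}/|p|\le CR_j/|z-\lm_j|\ \text{ on }D_j,\qquad e^{Nu}/|p|\le N^CR_j^2\ \text{ on }\partial D_j .
\]
The function $Nu-\log|p|$ is subharmonic outside the discs and tends to zero at infinity. The maximum principle gives, for all $z$,
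\begin{equation}\label{lower}
\frac{e^{Nu}}{|p|}\le1+N^C\max_jR_j^2+C\sum_j\frac{R_j}{|z-\lm_j|}.
\end{equation}

Apply the same principle to $(N-1)u-\log|p(z)/(z-\lm_i)|$ outside $\bigcup_{j\ne i}D_j$, and evaluate at $\lm_i$. Either $R_i\le C$, or $R_i\le N^CR_j^2|\lm_i-\lm_j|$ for some $j\ne i$. Also $1/R_i\le N\Theta|\lm_i-\lm_j|$, because $\lm_j\notin D_i$. Writing $R_i^{5/2}=R_i^2\cdot R_i\cdot R_i^{-1/2}$ we obtain
\[
R_i^{5/2}\le C+N^C\sum_{j\ne i}R_i^2R_j^2|\lm_i-\lm_j|^{3/2}.
\]
Hence $\int\sum_iR_i^{5/2}d^2t\le N^C$ by (\ref{event}).

An exponent above two is what we need on the spectral curve $\mathcal S=\{P=0\}$. Its area element is $dA=\sum_i(1+|d\lm_i/dt|^2)\,d^2t$, and $|d\lm_i/dt|=|\partial_tP/\partial_zP|\le\Theta R_i$. Put
\[
\psi_0=\log|P|-Nu,\qquad\psi_1=\log|\partial_zP|-Nu .
\]
We have shown that $\psi_0,\psi_1\le C\log N$ on $\mathcal D$ and, using (\ref{lower}), that
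\[
\int_{\mathcal D}e^{-\psi_0}\,d^2t\,d^2z\le N^C,\qquad\int_{\mathcal S\cap\mathcal D}e^{-\psi_1/2}\,dA\le N^C .
\]
Split the integrals below at the level $\psi_j=-C'\log N$, with $C'$ large. For every Borel set $E\subset K$, and every measure $\varsigma$ with density $O(N)$, we get
\begin{equation}\label{psi}
\int_E|\psi_0|\,d\varsigma\le C\varsigma(E)\log N+N^{-4},\qquad\int_{E}|\psi_1|\,dA\le CA(E)\log N+N^{-4}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:local}}

We use the Poincar\'e--Lelong formula, as in the theory of random polynomials~\cite{ShZe}. It gives $2\pi A=\Delta\log|P|=N\sigma_N+\Delta\psi_0$. Testing with a cutoff between $\Ball_r$ and $\Ball_{2r}$ and using (\ref{psi}),
\[
A(\Ball_r)\le C\big(N\sigma_N(\Ball_{2r})+r^2\log N\big).
\]
Let $\tilde u$ be $u$ mollified on the scale $1/N$. It is plurisubharmonic, $|\tilde u-u|\le C/N$, and $\Delta\tilde u\le CN$. The mass of $\Delta\tilde u$ on $\Ball_r$ is at most $\sigma_N(\Ball_{2r})$.

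Write $\approx$ for equality up to the right side of (\ref{local}). The Poincar\'e--Lelong formula, applied first on the normalization of $\mathcal S$ and then in $\C^2$, gives
\begin{align*}
\sum_{\rm EP}\varphi&=\int_{\mathcal S}\log|\partial_zP|\,dd^c\varphi\approx N\int_{\mathcal S}\tilde u\,dd^c\varphi=N\int\log|P|\,dd^c\tilde u\wedge dd^c\varphi\\
&\approx N^2\int u\,dd^c\tilde u\wedge dd^c\varphi=N^2\int\tilde u\,dd^cu\wedge dd^c\varphi\approx N^2\int\varphi\,(dd^cu)^2 .
\end{align*}
The first two approximations follow from (\ref{psi}), the second with $\varsigma=\Delta\tilde u$. The third follows from $|\tilde u-u|\le C/N$. Here the coefficients of a positive $(1,1)$ current are bounded by its trace. By Theorem~\ref{thm:MA}, $(dd^cu)^2=\nu_N$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Conjugating both matrices by a common Haar unitary does not change $P$. Conditionally on the spectra we are therefore in the setting of Theorem~\ref{thm:local}. Almost surely the empirical measures are eventually $\kappa$--admissible for one rational $\kappa$. Take $D=2$ and exhaust $\C^*\times\C$ by countably many compact sets. By the Borel--Cantelli lemma, almost surely (\ref{local}) holds eventually on each of them.

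By (\ref{lip}), the measures $\sigma_N$ are locally uniformly bounded and $u_N\to u$ locally uniformly. Hence $\nu_N\to\nu$ by Theorem~\ref{thm:MA}. A partition of unity gives (a) for smooth $\varphi$, and approximation gives it for continuous $\varphi$.

For (b), the functions $g,k,m$ and $g',k',m'$ of the empirical measures converge with all derivatives on compact subsets of $\C^+$. The solution at $(t_0,z_0)$ is non--degenerate by Proposition~\ref{prop:JN}. So on a fixed neighborhood the empirical systems at $\ep=0$ have solutions with $B>0$, and these converge in $C^1$. By Proposition~\ref{prop:JN} and (\ref{Pi}) they give $\nabla u_N$ and the density of $\nu_N$. Thus $\sigma_N(\Ball_{3r})\le Cr^4$ there, and the densities of $\nu_N$ converge uniformly to the continuous positive density of $\nu$.

Approximate the indicator of $\Ball$ from both sides by functions with $\|\nabla^2\varphi\|_\infty=O(r_N^{-2})$. The error in (\ref{local}) is $O(Nr_N^2\log N+\log^2N)=o(N^2r_N^4)$. \qed

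\section{The Case of $H'$ from GUE}

Let $\mu'$ be the semicircle law of variance one. Then any compactly supported $\mu$ other than a point mass gives an admissible pair. The second equation in (\ref{alg}) becomes $g'^2-yg'+m=0$, so $\Re g'=y/2$ and $|g'|^2=m$. What remains is
\begin{equation}\label{gue}
G_\mu(x+|t|^2\bar g)=g,\qquad-\CC=(\Im g)^2-\Big(\frac{\Re t\,\Re g-y/2}{\Im t}\Big)^2 .
\end{equation}
Positivity of the last expression implies $y^2<4|t|^2|g|^2=4m$, so $g'$ is then automatically non--real. The equation for $g$ involves only $x$ and $r=|t|$. It has at most one solution $g(x,r)$ in the lower half--plane, by Proposition~\ref{prop:JN} at $t=ir$, $y=0$. Put $g=0$ if there is none. Since $d^2z=|\Im t|\,dx\,dy$, integration of (\ref{nu}) over $y$ and $x$ gives the density of exceptional couplings:
\[
\frac4{3\pi^2}\int|\Im g(x,|t|)|^3\,dx .
\]
\emph{This density is rotation invariant for every such $\mu$.} By contrast, the exact density for $N=2$ is proportional to $|\Im t|$ on each circle~\cite{SZ}.

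By appendix~A.2 the distribution of $t$ is $dd^c\Sigma$, where $\Sigma(t)$ is the logarithmic energy of $\rho_t$. The difference between $\Sigma$ and its circular mean is therefore harmonic on $\C^*$. It has zero circular mean and at most logarithmic growth at both ends, so it vanishes. Let $f_r$ be the spectral density of the self--adjoint operator $h+rh'$. Voiculescu's identity~\cite{V93} states that $d\Sigma(r)/d(r^2)=\frac{2\pi^2}3\int f_r^3$. Consequently
\begin{equation}\label{fisher}
\nu(r_1<|t|<r_2)=\mathcal M(r_2)-\mathcal M(r_1),\qquad\mathcal M(r)=\frac{4\pi^2}3\,r^2\!\int f_r(\lm)^3\,d\lm .
\end{equation}
Thus $\mathcal M(r)$ is $r^2$ times the free Fisher information of $h+rh'$. If $\mu$ has no atoms, it is the limiting fraction of exceptional points with $|t|\le r$.

\subsection{Examples}

We take the three models of~\cite{JN}. In each, $z=x+ty$, and $-\CC$ is the positive part of the expression shown.\\

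\noindent$\bullet$ {\bf Two GUE Matrices.}\\
Here $\Re g=x/2$ and $|g|^2=1-m=1/(1+|t|^2)$. Formula (\ref{Cform}) gives
\[
\frac1{1+|t|^2}-\frac{|tx-y|^2}{4(\Im t)^2}.
\]
The density of $t$ is $\pi^{-1}(1+|t|^2)^{-2}$, which is the theorem of~\cite{Sh}. At given $t$ the energies have a parabolic profile on the ellipse that the eigenvalues fill uniformly.\\

\noindent$\bullet$ {\bf Chaotic Scattering.}\\
Let $H$ be from GUE and $H'$ a Wishart matrix with Blue's function $G_{\mu'}^{-1}(s)=c/(1-s)+1/s$. Then $yg'^2+(c-m-y)g'+m=0$ and $m=|t|^2y/(1+|t|^2y)$. The correlator vanishes for $y\le0$, and for $y>0$ we get
\[
\frac1{1+|t|^2y}-\frac1{4(\Im t)^2}\Big|tx-1-\frac{|t|^2}{1+|t|^2y}+\frac cy\Big|^2 .
\]

\noindent$\bullet$ {\bf Two Degenerate Levels.}\\
Let $\mu=\frac12(\delta_1+\delta_{-1})$ and let $H'$ be from GUE. Then $(x^2-1)g^2+x(2m-1)g+m(m-1)=0$ and $m=1-(1-x^2)/|t|^2$. The correlator vanishes for $|x|\ge1$, and for $|x|<1$ we get
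\[
\frac{|t|^2-1+x^2}{|t|^4}-\frac1{4(\Im t)^2}\Big|\frac{tx}{1-x^2}-\frac{2x}{\tb}-y\Big|^2 .
\]
In this model $\nu$ has total mass $1/2$.

\section{Summary}

For unitarily invariant hermitian pencils with bounded spectra and an admissible limit, the exceptional points have the limiting density (\ref{nu}). The quaternion Green's function thus describes two point sets. Its diagonal elements give the $N$ eigenvalues through the Laplacian of $u$. Its off--diagonal elements give the $N(N-1)$ collisions through the Monge--Amp\`ere measure of $u$, with no further differentiation.

We have not treated orthogonal or symplectic invariance, unbounded spectra, or the borderline case in which two atoms have total mass exactly one. The local law also says nothing about correlations on the scale $N^{-1/2}$ itself.

\appendix

\section{The Real Axis and the Total Mass}

\subsection{No Mass at Real Couplings}

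Replacing $h'$ by $-h'$ if necessary, we consider $t$ near a compact interval of positive numbers. Let $\zeta(z)$ be a radial cutoff equal to one on a neighborhood of the spectra of all $h+th'$ concerned. Let $d\rho_{t,\ep}=\frac1\pi G_{\zb}\,d^2z$, which is a probability measure. We claim that for every such $t_0>0$
\begin{equation}\label{flux}
\Lambda(t,\ep):=\int\zeta\,k'\,\Im(tG)\,d\rho_{t,\ep}\longrightarrow0\qquad\text{as }(t,\ep)\to(t_0,0).
\end{equation}

By (\ref{lip}), $\rho_{t,\ep}$ converges to $\rho_{t_0}$, which lives on a compact real interval $J$. Let $\mathcal L$ be the compact set of limit points of $(z,k',\Im(tG))$ as $(t,\ep)\to(t_0,0)$ and $z$ approaches $J$. Take $(x,y,s)\in\mathcal L$ with $s\ne0$. The imaginary part of the first equation (\ref{S2}) forces $l\to0$. Lemma~\ref{lem:comp} applies, because $|\Im g|\ge|\Im G|$ and $|\Im g'|\ge|\Im(tG)|$. In the limit $g'=t_0g$, $m+m'=1$ and $x=k+t_0k'$. By (\ref{blue}),
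\[
t_0\omega'=x+F_\mu(\omega)-\omega,\qquad\omega=x+t_0\big(F_{\mu'}(\omega')-\omega'\big).
\]
So $\omega$ is the fixed point of a strict contraction of $\C^+$, and $y=k'(\omega')$ is determined by $x$.

On the compact set $\mathcal L\cap\{|s|\ge\delta\}$, $y$ is therefore a continuous function of $x$. Extending and smoothing it, we find a smooth real $\phi$ with $|\phi|\le1/\kappa$ and $|(y-\phi(x))s|\le C\delta$ on all of $\mathcal L$. Up to $C\delta+o(1)$ we may thus replace $\zeta k'$ in (\ref{flux}) by $\Phi(z)=\zeta(z)\phi(\Re z)$. Integration by parts gives
\[
\int\Phi\,\Im(tG)\,d\rho_{t,\ep}=-\frac1{2\pi}\Im\Big(t\int\Phi_{\zb}\,G^2\,d^2z\Big).
\]
Off the real line, $G$ converges boundedly to the Cauchy transform of $\rho_{t_0}$. The limit of the last integral is real by the symmetry $z\mapsto\zb$. This proves (\ref{flux}).

Next, $M_\ep=\partial_{\tb}(u_{\ep,t}\,u_{\ep,z\zb})-\partial_{\zb}(u_{\ep,t}\,u_{\ep,z\tb})$, and (\ref{hess}) is $O(\ep^2)$ on the support of $\nabla\zeta$. For a real test function $\chi(t)$ it follows that
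\[
\int\chi\zeta\,(dd^cu_\ep)^2=-\frac2\pi\int d^2t\int\zeta\,\Re(\chi_{\tb}\Pi)\,d\rho_{t,\ep}+O(\ep^2).
\]
With $t=re^{i\psi}$, equation (\ref{Pi}) gives $2r^2\Re(\chi_{\tb}\Pi)=r\chi_r\Re(t\Pi)+\chi_\psi k'\Im(tG)$. Take $\chi=\chi_1(r)\chi_2(\psi/\delta)$ with non--negative bump functions and $\chi_2(0)=1$. The first term contributes $O(\delta)$. The second contributes at most $C\sup|\Lambda|$, the supremum being over the support of $\chi$. Let $\ep\to0$ and then $\delta\to0$. By (\ref{flux}) and compactness, $(dd^cu)^2$ has no mass at real $t\ne0$.

\subsection{The Total Mass}

Let $\Sigma(t)=\int u(t,z)\,d\rho_t(z)$, a continuous function on $\C^*$. The current $dd^cu$ vanishes for $|z|>(1+|t|)/\kappa$. Hence for $\chi\in C_c^\infty(\C^*)$,
\[
\int\chi(t)\,(dd^cu)^2=\int u\,dd^cu\wedge dd^c\chi=\int\Sigma\,dd^c\chi .
\]
So the distribution of $t$ is $dd^c\Sigma$, the limiting form of the discriminant identity used in~\cite{Sh}. The circular mean of $\Sigma$ is convex in $\log|t|$, and the total mass is the difference of its slopes at $\infty$ and at $0$.

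Let $|t|\le1$. By (\ref{bound}), $u_\ep-u\le C\ep/|t|$. Since $\|\RR\|\le1/\ep$, also $|u_\ep(t,z)-u_\ep(0,z)|\le C|t|/\ep$. Taking $\ep=|t|$ gives, uniformly in $z$,
\begin{equation}\label{small}
u(t,z)=\int\log(|z-\lm|+|t|)\,d\mu(\lm)+O(1).
\end{equation}
The integrand differs by $O(1)$ from the mean of $\log|z-w|$ over the circle $|w-\lm|=|t|$. Integrate against $\rho_t$, which turns $\log|z-w|$ into $u(t,w)$, and use (\ref{small}) again:
\[
\Sigma(t)=\iint\log(|\lm-\lm'|+|t|)\,d\mu(\lm)\,d\mu(\lm')+O(1).
\]
Thus $\Sigma(t)/\log|t|\to\sum\mu(\{\lm\})^2$ as $t\to0$. Since $h+th'=t(h'+h/t)$, the ratio tends to $1-\sum\mu'(\{\lm\})^2$ as $t\to\infty$. This gives the mass in Theorem~\ref{thm:MA}.

\section{A Determinant Inequality}

In the remaining appendices $n\in\{1,2\}$, and $\mu,\mu'$ are the empirical spectral measures of $H,H'$. Character expansions for moments of determinants appear in~\cite{FK}, and Gaussian regularization in~\cite{Sn}.

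\subsection{The Haar Average}

For a linear map $\xi:\C^{nN}\to\C^N\otimes\C^{2n}$, let $\|\xi\|_b^2$ be the operator norm of the $2n\times2n$ matrix obtained from $\xi\xi^\dagger$ by the normalized trace over $\C^N$. Then $\|\cdot\|_b$ is a norm, invariant under $U(N)\times U(2n)$, and $\|\xi\|_b\le\|\xi\|_{\rm HS}/\sqrt N$.

\begin{lemma}\label{lem:det}
For Haar distributed $U\in U(N)$, $N\ge2$, and an absolute constant $C$,
\[
\E\big|\det\big(\xi,\,(U\otimes1)\eta\big)\big|^2\le N^C\big(\|\xi\|_b\|\eta\|_b\big)^{2nN}.
\]
\end{lemma}

\begin{proof}
Assume both norms are one. The determinant is $\langle\phi,U\psi\rangle$ in $\bigwedge^{nN}(\C^N\otimes\C^{2n})$. Here $\psi$ is the exterior product of the columns of $\eta$, and $\phi$ is the Hodge dual of that of $\xi$. By skew Howe duality~\cite{Ho}, this space is a multiplicity--free sum $\bigoplus_cV_c\otimes W_c$ of irreducible representations of $U(N)\times U(2n)$. The index runs over $N\ge c_1\ge\dots\ge c_{2n}\ge0$ with $\sum c_j=nN$. The highest weight of $W_c$ is $c$, and the Young diagram of $V_c$ has column lengths $c_j$. Schur orthogonality gives
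\begin{equation}\label{schur}
\E|\langle\phi,U\psi\rangle|^2\le\sum_c\frac{\|\phi_c\|^2\|\psi_c\|^2}{\dim V_c}.
\end{equation}
The number of terms and $\dim W_c$ are at most $N^C$. By the hook--content formula,
\[
\dim V_c=\prod_{i<j}(c_i-c_j+j-i)\prod_j\frac{(N+j-1)!}{(c_j+2n-j)!\,(N-c_j+j-1)!}\ge N^{-C}\prod_j\binom N{c_j}.
\]

Let $\psi^{(c)}$ be the component of $\psi$ of weight $c$ under the diagonal torus of $U(2n)$. Put $\Xi=1_N\otimes{\rm diag}(c_j/N)$. By the arithmetic--geometric mean inequality,
\[
\|\psi^{(c)}\|^2\prod_j(c_j/N)^{c_j}\le\det(\eta^\dagger\Xi\eta)\le\Big(\frac1{nN}\Tr\Xi\eta\eta^\dagger\Big)^{nN}\le1 .
\]
The same bound holds after any rotation by $U(2n)$. Averaged over these rotations, the squared norm of the highest weight part of $\psi_c$ is $\|\psi_c\|^2/\dim W_c$. Therefore $\|\psi_c\|^2\le N^C\prod_j(N/c_j)^{c_j}$.

Hodge duality exchanges the weights $c_j$ and $N-c_j$, and commutes with rotations up to a phase. So $\|\phi_c\|^2\le N^C\prod_j(N/(N-c_j))^{N-c_j}$. Since $(N/a)^a(N/(N-a))^{N-a}\le(N+1)\binom Na$, every term of (\ref{schur}) is at most $N^C$.
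\end{proof}

\subsection{A Variational Bound}

For $n\times n$ matrices $x=x^\dagger$ and $S>0$ define
\[
\JJ_\mu(x,S)=\sup_\Gamma\int\log\det\Gamma(\lm)\,d\mu(\lm).
\]
The supremum is over families of positive definite $n\times n$ matrices with
\begin{equation}\label{constr}
\int\begin{pmatrix}1\\ \lm-x\end{pmatrix}\Gamma(\lm)\begin{pmatrix}1&\lm-x\end{pmatrix}d\mu(\lm)\le1\oplus S .
\end{equation}
For a second hermitian matrix $y$ put
\[
\FF(x,y,S)=\log\det(|t|^2S)-\JJ_\mu(x,|t|^2S)-\JJ_{\mu'}(y,S).
\]

\begin{lemma}\label{lem:var}
If $z_1,\dots,z_n$ are the eigenvalues of $x+ty$, then
\[
\E\prod_j|P(t,z_j)|^2\le N^Ce^{N\FF(x,y,S)},\qquad2\sum_ju(t,z_j)\le\FF(x,y,S).
\]
\end{lemma}

\begin{proof}
Take families $\Gamma,\Gamma'$ allowed in the two suprema. Omitting tensor products with identities, put
\[
(\xi,\eta)=(1\oplus|t|^2S)^{-1/2}\begin{pmatrix}1&1\\H-x&-t(H'-y)\end{pmatrix}\big(\Gamma(H)\oplus\Gamma'(H')\big)^{1/2}=:\mathsf T .
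\]
Then $\|\xi\|_b,\|\eta\|_b\le1$, and
\[
\frac1N\log|\det\mathsf T|^2=\frac2N\sum_j\log|P(t,z_j)|-\log\det(|t|^2S)+\int\log\det\Gamma\,d\mu+\int\log\det\Gamma'\,d\mu' .
\]
Rotating $H'$ by $U$ replaces $\eta$ by $U\eta U^\dagger$, and the right factor does not affect the singular values of $\mathsf T$. Lemma~\ref{lem:det} gives the first inequality.

For the second, let $d=2nN$, and let $\mathsf G$ be a $d\times d$ matrix of independent complex Gaussians of variance $1/d$. Its minors are orthogonal, and $j!/d^j\ge\delta^je^{-\delta d}$. With $e_j$ the elementary symmetric functions,
\[
\E_{\mathsf G}|\det(\mathsf T+\delta\mathsf G)|^2=\sum_j\delta^{2j}\frac{j!}{d^j}\,e_{d-j}(\mathsf T^\dagger\mathsf T)\ge e^{-\delta d}\det(\mathsf T^\dagger\mathsf T+\delta^3).
\]
By unitary invariance, the two halves of $\delta\mathsf G$ can be absorbed into $\xi$ and $\eta$ before the rotation. Lemma~\ref{lem:det} then bounds the full expectation of the left side by $N^C\E(1+\delta\|\mathsf G\|_{\rm HS}/\sqrt N)^{2d}$. As $\E\|\mathsf G\|_{\rm HS}^{2d}\le(d+1)^d$, this is at most $N^C(1+3\delta)^{2d}$. By Jensen's inequality,
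\[
\frac1d\,\E\log\det(\mathsf T^\dagger\mathsf T+\delta^3)\le7\delta+\frac{C\log N}{N}.
\]
Now repeat every eigenvalue of $H$ and $H'$ $\ell$ times, which does not change $\mu,\mu'$. Let $\ell\to\infty$, using asymptotic freeness~\cite{V91}, and then let $\delta\to0$. The operator $\mathsf T$ formed from $h,h'$ thus has Fuglede--Kadison determinant at most one. This determinant is multiplicative and factorizes on block triangular matrices. The formula for $\log|\det\mathsf T|$ therefore holds for it, with $u$ in place of $\frac1N\log|P|$. This is the second inequality.
\end{proof}

\section{Proof of Proposition~\ref{prop:prob}}

Let $a,a'$ be the suprema of $\mu(J),\mu'(J)$ over intervals of length $\kappa$. Since $H+tH'=t(H'+H/t)$, the proposition is symmetric in the two matrices. We may thus assume $a\le(1-\kappa)/2$. All matrices $x,y,S$ below have norms bounded in terms of $\kappa$ and $L$.

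\subsection{Compressions of a Randomly Rotated Matrix}

Let $V$ be a Haar distributed $N\times n$ isometry. We study the random pair
\[
\hat x=V^\dagger HV,\qquad\hat S=V^\dagger H^2V-\hat x^2 .
\]
Given $S>0$, put $\delta=c\det S/N$, with $c$ so small that $N\delta\le1\oplus S$. Moving $(x,S)$ by $O(\delta)$ changes both sides of (\ref{constr}) by $O(\delta)$. Dividing $\Gamma$ by $1+C/N$ restores the constraint. So $N\JJ_\mu$ changes by $O(1)$ under such a move.

\begin{lemma}\label{lem:dens}
(i) $\JJ_\mu(x,S)\le(1-a)\log\det S+C$.

(ii) The pair $(\hat x,\hat S)$ lies within $\delta$ of $(x,S)$ with probability at most $\delta^{-C}e^{N\JJ_\mu(x,S)}$.

(iii) It has a density, bounded at $(x,S)$ by $\delta^{-C}e^{N\JJ_\mu(x,S)}$.

\noindent Parts (i) and (ii) also hold for $H',\mu',a'$.
\end{lemma}

\begin{proof}
(i) Let $\mathsf A(\lm)=1+(\lm-x)S^{-1}(\lm-x)$. Tracing (\ref{constr}) against $1\oplus S^{-1}$ gives $\int\Tr\Gamma\mathsf A\,d\mu\le2n$. As $\log\det\Gamma\mathsf A\le\Tr\Gamma\mathsf A$,
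\[
\JJ_\mu(x,S)\le2n+\log\det S-\int\log\det\big(S+(\lm-x)^2\big)\,d\mu .
\]
Diagonalize $x$, and let $T(\lm)=\{j:|\lm-x_j|\le\kappa/2\}$. The last determinant is at least a constant times the principal minor $\det S_{T(\lm)}$. Each index lies in $T(\lm)$ with probability at most $a$. This settles $n=1$. For $n=2$, let $b$ be the probability that both indices do. The integral is then at least $(a-b)\log(S_{11}S_{22})+b\log\det S-C\ge a\log\det S-C$.

(ii) Take $H$ diagonal. For an arbitrary $N\times n$ matrix $\tilde V$, let $\mathrm{Gr}(\tilde V)$ be the Gram matrix of $(\tilde V,H\tilde V-\tilde Vx)$. We claim that for fixed $C$
\begin{equation}\label{vol}
\mathrm{vol}\big\{\mathrm{Gr}(\tilde V)\le1\oplus S+C\delta\big\}\le C'(\pi e/N)^{nN}e^{N\JJ_\mu(x,S)}.
\end{equation}
A dilation by $1+O(1/N)$ removes the term $C\delta$. Let $\tilde V$ be uniform on the resulting set, with rows $\tilde V_i$. The matrices $\Gamma_i=N\,\E\tilde V_i^\dagger\tilde V_i$ depend only on the $i$-th eigenvalue and satisfy (\ref{constr}). The Gaussian bound on entropy gives $\log\mathrm{vol}\le\sum_i\log\det(\pi e\Gamma_i/N)$, which proves (\ref{vol}).

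In polar coordinates $\tilde V=VM^{1/2}$, Lebesgue measure is
\begin{equation}\label{polar}
c_N(\det M)^{N-n}\,dM\,dV,\qquad c_N=\frac{\pi^{nN-n(n-1)/2}}{\prod_{j=1}^n(N-j)!}=N^{O(1)}(\pi e/N)^{nN},
\end{equation}
where $dV$ is the Haar probability. Suppose $\|M-1\|\le\delta$ and $V$ belongs to the event in (ii). Then $\tilde V$ belongs to the set in (\ref{vol}), and $(\det M)^N$ is bounded above and below. This gives (ii).

(iii) Divide the line into cells of length $\kappa/3$. Any two intervals of length $\kappa$ miss at least $\kappa N$ eigenvalues of $H$. So there are three pairwise non--adjacent cells with at least $13$ eigenvalues each. Let $V'$ consist of $39$ corresponding rows of $\tilde V$, and $V''$ of the others.

Consider the triple $\mathbf M(\tilde V)=(\tilde V^\dagger H^j\tilde V)_{j=0,1,2}$, which is additive over the rows. For standard Gaussian $V'$, the characteristic function of $\mathbf M(V')$ is $\prod_i\det(1-i\Theta(\lm_i))^{-1}$. Here $\Theta(\lm)=\Theta_0+\Theta_1\lm+\Theta_2\lm^2$ has hermitian coefficients, and $\lm_i$ runs over the $39$ chosen eigenvalues. Three separated values control a quadratic polynomial. So the modulus is at most $(1+c\|\Theta\|^2)^{-13/2}$, which is integrable in dimension $3n^2\le12$. Hence the image of Lebesgue measure under $V'\mapsto\mathbf M(V')$ has a density bounded on bounded sets, uniformly in $N$.

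By convolution, the image of Lebesgue measure under $\mathbf M$ has a density. At the point
\[
\big(M,\ M^{1/2}xM^{1/2},\ M^{1/2}(x^2+S)M^{1/2}\big),\qquad\|M-1\|\le\delta,
\]
it is at most $C\,\mathrm{vol}\{V'':\mathrm{Gr}(V'')\le1\oplus S+C\delta\}$, because $\mathrm{Gr}(V')\ge0$. Adjoining any $V'$ with $\|V'\|^2\le\delta$ shows that this volume is at most $\delta^{-C}$ times the right side of (\ref{vol}). By (\ref{polar}) the same density equals $c_N(\det M)^{N-3n}$ times the density of $(\hat x,\hat S)$ at $(x,S)$. This gives (iii).
\end{proof}

\subsection{A Sum over Invariant Subspaces}

The next step is a Kac--Rice form of the deflation argument of~\cite{EKS,FK}, in which the random Jacobian is divided out instead of being averaged. For an $n$--dimensional subspace $E$, write the first $n$ columns of $H$ and $H'$, in an orthonormal basis adapted to $E$, as $\binom x\alpha$ and $\binom y\beta$. The subspace is invariant under $X=H+tH'$ exactly when $\alpha+t\beta=0$. It then carries the eigenvalues $z_1,\dots,z_n$ of $x+ty$. Put
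\[
\mathrm{Jac}(E)=\prod_{j}\prod_{\lm}|z_j-\lm|^2,
\]
where $\lm$ runs over the other $N-n$ eigenvalues of $X$. Call an invariant subspace \emph{regular} if $\mathrm{Jac}(E)>0$ and $S=\beta^\dagger\beta>0$. Let $f=1$ for $n=1$ and $f=|z_1-z_2|^{-5/2}$ for $n=2$.

\begin{lemma}\label{lem:KR}
Let $e^v$ be continuous on $\C$, with $v\le C$ for $|z|\le(1+L)/\kappa$. Suppose $2\sum_jv(z_j)\le\FF(x,y,S)$ for all $x,y,S$. Then
\[
\E\sum_{E\ \rm regular}\frac{f\,e^{2N\sum_jv(z_j)}}{\mathrm{Jac}(E)}\le N^{C'} .
\]
\end{lemma}

\begin{proof}
Use on the Grassmannian the metric that is Euclidean at the origin of the graph chart $\mathrm{Hom}(E,E^\perp)$. Its volume is $\pi^{n(N-n)}/\prod_{j=1}^n(N-j)!\le N^Cc_{N-n}$. At an invariant subspace, the section $\alpha+t\beta$ has the differential $\Xi\mapsto X'\Xi-\Xi(x+ty)$, where $X'$ is the compression to $E^\perp$. Its real Jacobian is $\mathrm{Jac}(E)$.

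Let $w$ be the numerator in the lemma, with $f$ truncated and with a continuous cutoff that keeps $\det S$ away from zero. Let $\delta_\ep$ be the normalized indicator of the $\ep$--ball in $\C^{(N-n)\times n}$. A change of variables near each regular subspace and Fatou's lemma give
\[
\E\sum_{E\ \rm regular}\frac w{\mathrm{Jac}(E)}\le N^Cc_{N-n}\liminf_{\ep\to0}\E\big[w\,\delta_\ep(\alpha+t\beta)\big].
\]
On the right $E$ is fixed, and $(x,\alpha)$ is independent of $(y,\beta)$. The law of $(x,\alpha)$ is invariant under left rotations of $\alpha$. By (\ref{polar}) its density is that of $(\hat x,\hat S)$ at $(x,\alpha^\dagger\alpha)$, divided by $c_{N-n}\det(\alpha^\dagger\alpha)^{N-2n}$. Apply Lemma~\ref{lem:dens}(iii), let $\ep\to0$, and remove the cutoffs by monotone convergence. The sum in the lemma has expectation at most
\[
\E_{(y,S)}\,\mathbf 1_{S>0}\int_{\|x\|\le1/\kappa}f\,\Big(\frac N{\det S}\Big)^C\exp N\Big[2\sum_jv(z_j)-\FF(x,y,S)-\JJ_{\mu'}(y,S)\Big]dx .
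\]
By the hypothesis, Lemma~\ref{lem:dens}(i) and $a+a'\le1-\kappa$,
\[
2\sum_jv(z_j)-\FF\le\min(0,\,C+\kappa\log\det S).
\]

Next, $\int f\,dx\le C$. To see this for $n=2$, write the traceless part of $x+ty$ as $(\vec a+i\vec b)\cdot\vec\sigma$. The vector $\vec b$ does not depend on $x$. In cylindrical coordinates $(\varrho,s)$ for $\vec a$ around $\vec b$,
\[
|z_1-z_2|^2=4d_-d_+,\qquad d_\pm=\big|\varrho\pm|\vec b|+is\big| .
\]
Since $d_+\ge\max(\varrho,d_-)$, we have $\varrho f\le Cd_-^{-3/2}$. This is uniformly integrable in $(\varrho,s)$ over bounded sets.

Finally, the region $2^{-j-1}\le\det S\le2^{-j}$ of the $(y,S)$ space is covered by $(N2^j)^C$ of the balls in Lemma~\ref{lem:dens}(ii). Hence the expectation of $e^{-N\JJ_{\mu'}}$ over this region is at most $(N2^j)^C$. The total is at most
\[
\sum_{j\ge-C}(N2^j)^C\min(1,C2^{-\kappa j})^N\le N^{C'}.\qedhere
\]
\end{proof}

\subsection{Proof of (\ref{pair})}

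By Lemma~\ref{lem:var} we may take $n=2$ and $v=u(t,\cdot)$ in Lemma~\ref{lem:KR}. The plane carrying $\lm_i,\lm_j$ has $\mathrm{Jac}(E)=|p'(\lm_i)p'(\lm_j)|^2/|\lm_i-\lm_j|^4$. Its term is exactly $R_i^2R_j^2|\lm_i-\lm_j|^{3/2}$. This proves (\ref{pair}) whenever, almost surely, the spectrum of $X$ is simple and all invariant planes are regular.

That condition holds for Lebesgue almost every pair of spectra of $H,H'$. Indeed, $(H,H')\mapsto X$ is a real linear isomorphism onto $M_N(\C)$, and almost every matrix has simple spectrum. For an invariant plane, $\beta^\dagger$ is a non--zero multiple of the upper right block of $X$. The pairs $(E,X)$ with $E$ invariant form a manifold of real dimension $2N^2$. That block has deficient rank on a null subset, whose image in $M_N(\C)$ is null. Weyl's integration formula now gives the claim.

Approximate the given spectra by such spectra, which may be taken $\kappa/2$--admissible. The potentials $u$ converge locally uniformly. The sum in (\ref{pair}) is continuous with values in $(0,\infty]$ if we set it to $\infty$ at a multiple root. Fatou's lemma gives (\ref{pair}) for the given spectra, and shows that the roots are almost surely simple.

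\subsection{Proof of (\ref{upper})}

Define $v$ by $e^{2Nv(z)}=N^{-C}\,\E|P(t,z)|^2$, with $C$ from Lemma~\ref{lem:var}. Then $v$ satisfies the hypotheses of Lemma~\ref{lem:KR} for $n=1$. We must show that $v\le u(t,\cdot)$.

Repeat every eigenvalue of $H$ and $H'$ $\ell$ times, and rotate the resulting matrices of size $M=N\ell$ independently. This changes neither $\FF$ nor $u$. Let $p_M$ be the new characteristic polynomial, with roots $\lm_i$. They are almost surely simple, as just shown. Eigenspaces of the two matrices have dimensions adding up to less than $M$, so almost surely there is no common eigenvector. Every invariant line is thus regular, and Lemma~\ref{lem:KR} gives
\[
\E\sum_i\frac{e^{2Mv(\lm_i)}}{|p_M'(\lm_i)|^2}\le M^{C'} .
\]

Let $\tilde p$ be a product of $\ell$ independent copies of $P(t,\cdot)$. It is monic of degree $M$, so
\[
\frac{\tilde p(z)}{p_M(z)}=1+\sum_i\frac{\tilde p(\lm_i)}{p_M'(\lm_i)(z-\lm_i)} .
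\]
Take $L^2$ norms over $\tilde p$ and multiply by $N^{-C\ell/2}\le1$:
\[
\frac{e^{Mv(z)}}{|p_M(z)|}\le1+\sum_i\frac{e^{Mv(\lm_i)}}{|p_M'(\lm_i)|\,|z-\lm_i|}.
\]
Average over $p_M$ and over $z$ in a disc $\mathbb D$, and apply Jensen's inequality:
\[
\int_{\mathbb D}v\,d^2z\le\frac1M\,\E\int_{\mathbb D}\log|p_M|\,d^2z+O\Big(\frac{\log M}M\Big).
\]
Bound $|p_M|^2$ by the determinant regularized with $\ep$, and let $\ell\to\infty$. By asymptotic freeness the upper limit of the right side is at most $\int_{\mathbb D}u_\ep$. Letting $\ep\to0$ gives $\int_{\mathbb D}v\le\int_{\mathbb D}u$ for every disc. By continuity $v\le u$, which is (\ref{upper}). \qed

\begin{thebibliography}{99}
\bibitem{Kato} T. Kato, {\it Perturbation Theory for Linear Operators} (Springer, Berlin, 1966).
\bibitem{HS} W.D. Heiss and A.L. Sannino, J. Phys. {\bf A23} (1990) 1167.
\bibitem{SDC} P. Str\'ansk\'y, M. Dvo\v{r}\'ak and P. Cejnar, arXiv:1710.07553.
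\bibitem{LP} D.J. Luitz and F. Piazza, arXiv:1906.02224.
\bibitem{ZVW} M.R. Zirnbauer, J.J.M. Verbaarschot and H.A. Weidenm\"uller, Nucl. Phys. {\bf A411} (1983) 161.
\bibitem{SZ} B. Shapiro and K. Zarembo, J. Phys. {\bf A50} (2017) 045201, arXiv:1603.03307.
\bibitem{GSZ} T. Gr{\o}sfjeld, B. Shapiro and K. Zarembo, J. Phys. {\bf A52} (2019) 214001.
\bibitem{Sh} B. Shapiro, {\it Level crossings in random matrices III}, arXiv:2604.25785.
\bibitem{JN} A. Jarosz and M.A. Nowak, {\it A novel approach to non--hermitian random matrix models}, arXiv:math-ph/0402057.
\bibitem{JNNPZ} R.A. Janik, W. N\"orenberg, M.A. Nowak, G. Papp and I. Zahed, Phys. Rev. {\bf E60} (1999) 2699.
\bibitem{CM} J.T. Chalker and B. Mehlig, Phys. Rev. Lett. {\bf 81} (1998) 3367.
\bibitem{HH} B.C. Hall and C.-W. Ho, Lett. Math. Phys. {\bf 112} (2022) 19.
\bibitem{LNSZ} F. Lehner, A. Nica, K. Szpojankowski and P. Zhong, arXiv:2512.23528.
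\bibitem{CKMYZ} B. Collins, Y. Kitagawa, A. Miyagawa, W. Yuan and P. Zhong, arXiv:2611.12785.
\bibitem{Br} L.G. Brown, in {\it Geometric Methods in Operator Algebras} (Longman, Harlow, 1986), p.~1.
\bibitem{BT} E. Bedford and B.A. Taylor, Invent. Math. {\bf 37} (1976) 1.
\bibitem{BMS} S.T. Belinschi, T. Mai and R. Speicher, J. Reine Angew. Math. {\bf 732} (2017) 21.
\bibitem{V00} D. Voiculescu, Int. Math. Res. Not. (2000) 79.
\bibitem{BSS} S.T. Belinschi, P. \'Sniady and R. Speicher, Linear Algebra Appl. {\bf 537} (2018) 48.
\bibitem{ShZe} B. Shiffman and S. Zelditch, Commun. Math. Phys. {\bf 200} (1999) 661.
\bibitem{V93} D. Voiculescu, Commun. Math. Phys. {\bf 155} (1993) 71.
\bibitem{FK} Y.V. Fyodorov and B.A. Khoruzhenko, Commun. Math. Phys. {\bf 273} (2007) 561.
\bibitem{Sn} P. \'Sniady, J. Funct. Anal. {\bf 193} (2002) 291.
\bibitem{Ho} R. Howe, {\it Perspectives on invariant theory}, Israel Math. Conf. Proc. {\bf 8} (1995) 1.
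\bibitem{V91} D. Voiculescu, Invent. Math. {\bf 104} (1991) 201.
\bibitem{EKS} A. Edelman, E. Kostlan and M. Shub, J. Amer. Math. Soc. {\bf 7} (1994) 247.
\end{thebibliography}
\end{document}
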